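\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Cs}{C^{\mathrm s}}
\newcommand{\Cr}{C^{\mathrm r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{{\cal X}}
\newcommand{\cE}{{\cal E}}

\begin{document}

\title{A Time-Slot Hierarchy for the Half-Duplex\\ Cooperative Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two half-duplex users cooperate to reach one destination over a discrete memoryless channel. A known scheme for this channel uses three time slots and partial decode-forward relaying. We determine how much is lost, in the worst case, by limiting the number of slots. We assume that the listen/transmit schedule is fixed in advance and that, for the destination, a listening user is equivalent to one sending an idle symbol. The three-slot scheme then achieves at least half of the sum capacity available with unlimited slots, and half of the whole capacity region if the receivers have independent noises. No scheme with a bounded number of slots has a better guarantee: for each $k\geq1$, there is a channel with independent noises on which going from $2k+2$ to $2k+3$ slots nearly doubles the sum capacity. With dependent noises, going from $2k+1$ to $2k+2$ slots can multiply the largest rate of one user by an arbitrarily large factor. Finally, we give a channel with three-bit and two-bit inputs on which the largest rate of one user with $L$ slots is $1-\Theta(1/(L\log L))$, so that no finite number of slots achieves its capacity region.
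\end{abstract}

\section{Introduction}\label{sec:intro}

Transmitters that hear each other can share information before sending it to a common receiver. When they do so over separate noiseless links, Willems \cite{willems} found the capacity region of the resulting multiple access channel (MAC) and showed that one exchange is as good as a conversation of any length. When the links are noisy and overheard by the destination, the model becomes the MAC with generalized feedback \cite{wms}, which contains the relay channel \cite{ceg}. The classical full-duplex schemes for these channels chain many blocks together by block Markov coding.

Half-duplex schemes are usually organized differently. Each listen/transmit configuration is used once per block, and only the durations are optimized \cite{hmz}. Abu Al Haija and Vu \cite{av1} proposed such a scheme for two cooperating users: each user listens to the other for one time slot, and both transmit in a third. In \cite{av2}, they built this order into the channel model, found the capacity region of the physically degraded Gaussian channel, and suggested that optimal half-duplex coding might need no dependence between blocks. Tuninetti \cite{tun} showed that simple time sharing is within a constant gap of capacity for Gaussian channels. On the other hand, relay-to-source feedback enlarges the known achievable rates of relay channels \cite{gb}, and a node that coordinates the source and the relay can increase capacity \cite{kel}. These works leave open whether three slots, or any fixed number of slots, suffice for a general half-duplex channel.

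In this paper, we answer this question for finite-alphabet channels with idle symbols and with schedules fixed in advance. No fixed number of slots suffices: for every $L\geq3$, some channel has a larger capacity region with $L+1$ slots than with $L$. We also find the worst-case loss exactly. With $L\geq3$ slots, the fraction of the sum capacity that can be guaranteed is $1/2$, whatever the value of $L$, and the scheme of \cite{av1} already guarantees it. For the rate of a single user, the fraction is $1/2$ with independent noises and $0$ in general. Moreover, one small channel needs an unbounded number of slots, and we find the order of its loss with $L$ slots. Thus coding across three-slot blocks can increase capacity, and Willems' one-exchange property fails at every depth. Our examples are constructed for this purpose, and we make no claim about the Gaussian channel.

The closest earlier results concern rounds of interaction in source problems \cite{nw,mi}. In particular, Bafna et al. \cite{bggs} and Golowich and Sudan \cite{gs} proved round hierarchies for common randomness generation by hiding a shared string in a table at the end of a chain of pointers. We borrow this idea. In their setting, however, both parties receive samples from a fixed source. Here the transmitter chooses its own input, so it can fix pointers, insert checksums, and correlate different channel uses. We prevent the first two by computing the pointers with an extractor, as in the alternating extraction of Dziembowski and Pietrzak \cite{dp}. The main work is to prove converses that hold for arbitrarily correlated inputs.

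Section \ref{sec:model} defines the model. Section \ref{sec:main} gives the worst-case capacity ratios and the channels that approach them. Section \ref{sec:bin} treats the small channel, and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Channel Model}\label{sec:model}

The half-duplex cooperative MAC \cite{av1} has finite alphabets and three modes:
\begin{itemize}
\item mode 1, with law $p(y,y_{12}|x_1)$, in which user 1 transmits and user 2 receives $Y_{12}$;
\item mode 2, with law $p(y,y_{21}|x_2)$, in which user 2 transmits and user 1 receives $Y_{21}$;
\item mode 3, with law $p(y|x_1,x_2)$, in which both users transmit.
\end{itemize}
The destination always receives $Y$. Throughout the paper, each input alphabet contains an \emph{idle symbol} $0$ such that the $Y$-marginals of modes 1 and 2 are $p(y|x_1,0)$ and $p(y|0,x_2)$. The channel has \emph{independent noises} if, in each of modes 1 and 2, the two outputs are independent given the input.

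A code of length $n$ includes a \emph{schedule} in $\{1,2,3\}^n$ that specifies the mode at each time. The schedule does not depend on the messages or the noise, so random switching \cite{kramer} is excluded. A \emph{slot} is a maximal run of times with the same mode. The messages $W_1$ and $W_2$ are independent and uniform, with rates $R_1$ and $R_2$. Each input is a function of the sender's message and past outputs, and the destination must decode both messages from $Y^n$ with vanishing average error probability.

Let ${\cal C}_L$ be the closure of the set of rate pairs achievable with at most $L$ slots, of any order and durations. Let ${\cal C}_\infty$ be the corresponding region with no limit on the number of slots. The sum capacity and the relay capacity are
\begin{align*}
\Cs_L=\max\{R_1+R_2:(R_1,R_2)\in{\cal C}_L\},\qquad \Cr_L=\max\{R_1:(R_1,0)\in{\cal C}_L\}.
\end{align*}
When bounding $\Cr_L$, we may fix $W_2$, and we then write $W$ for $W_1$.

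We use two standard facts.
\begin{itemize}
\item[(F1)] Independent copies of a procedure can be run together, slot by slot, without adding slots. Hence, if an $L$-slot procedure of length $n_0$ gives the destination $I$ bits of mutual information about data chosen by user 1, then an outer code achieves $\Cr_L\geq I/n_0$. For the same reason, independently coded three-slot blocks achieve nothing outside ${\cal C}_3$.
\item[(F2)] Suppose that two parties hold independent variables and exchange messages, each generated from the sender's variables and the earlier messages. Then the probability of a transcript splits into one factor per party, so their variables are independent given the transcript.
\end{itemize}
Logarithms are binary, $h$ is the binary entropy function, and $[N]=\{1,\ldots,N\}$. Distance between distributions means total variation distance. In all our examples, the idle symbol is the all-zero input, and the input of a listening user is taken to be idle.

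\section{Cooperation with a Limited Number of Slots}\label{sec:main}

\subsection{Worst-Case Capacity Ratios}

The scheme of \cite{av1} uses modes 1, 2 and 3 in this order, for fractions $\alpha_1,\alpha_2,\alpha_3$ of the block. It achieves the convex closure ${\cal R}\subseteq{\cal C}_3$ of the rate pairs satisfying
\begin{align*}
R_1&\leq\alpha_1I(X_{10};Y_{12})+\alpha_3I(X_{13};Y_3|X_{23},U,V)\\
R_2&\leq\alpha_2I(X_{20};Y_{21})+\alpha_3I(X_{23};Y_3|X_{13},U,V)\\
R_1+R_2&\leq\alpha_1I(X_{10};Y_{12})+\alpha_2I(X_{20};Y_{21})+\alpha_3I(X_{13},X_{23};Y_3|U,V)\\
R_1+R_2&\leq\alpha_1I(X_{10};Y_1)+\alpha_2I(X_{20};Y_{21})+\alpha_3I(X_{13},X_{23};Y_3|V)\\
R_1+R_2&\leq\alpha_1I(X_{10};Y_{12})+\alpha_2I(X_{20};Y_2)+\alpha_3I(X_{13},X_{23};Y_3|U)\\
R_1+R_2&\leq\alpha_1I(X_{10};Y_1)+\alpha_2I(X_{20};Y_2)+\alpha_3I(X_{13},X_{23};Y_3)
\end{align*}
for some $p(x_{10},u)p(x_{20},v)p(x_{13}|u,v)p(x_{23}|u,v)$. Here $X_{10}$, $X_{20}$ and $(X_{13},X_{23})$ are the inputs in the three slots, and $Y_1,Y_2,Y_3$ are the outputs at the destination. The following results concern the model of Section \ref{sec:model}.

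\begin{theorem}\label{th:half}
For every channel, ${\cal R}$ contains a pair with $R_1+R_2\geq\Cs_\infty/2$. If the channel has independent noises, then $\frac12{\cal C}_\infty\subseteq{\cal R}$.
\end{theorem}

\begin{theorem}\label{th:sum}
For every integer $k\geq1$ and every $\epsilon>0$, there is a channel with independent noises and $\Cs_{2k+2}>0$ for which
\begin{align*}
\Cs_{2k+3}\geq\Cr_{2k+3}\geq(2-\epsilon)\,\Cs_{2k+2}.
\end{align*}
\end{theorem}

\begin{theorem}\label{th:relay}
For every integer $k\geq1$ and every $\epsilon>0$, there is a channel for which $\Cr_{2k+1}<\epsilon\,\Cr_{2k+2}$.
\end{theorem}

Choosing $k$ large in the last two theorems gives the exact worst case.

\begin{corollary}
For every finite $L\geq3$, with infima over the channels for which the denominator is positive,
\begin{align*}
\inf\frac{\Cs_L}{\Cs_\infty}=\frac12,\qquad
\inf_{\text{independent noises}}\frac{\Cr_L}{\Cr_\infty}=\frac12,\qquad
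\inf\frac{\Cr_L}{\Cr_\infty}=0.
\end{align*}
\end{corollary}

\subsection{Proof of Theorem \ref{th:half}}

Let $c_1$ and $c_2$ be the capacities of $p(y_{12}|x_1)$ and $p(y_{21}|x_2)$. In the definition of ${\cal R}$, let $X_{10}$ and $X_{20}$ achieve them. Take $U$ and $V$ uniform on a large cyclic group and independent of these inputs. Let the third-slot inputs depend on $(U,V)$ only through a function $Q$ of $U+V$. Conditioning on $U$ alone or on $V$ alone then has no effect. Hence ${\cal R}$ contains the conferencing region of \cite{willems}, given by
\begin{align}
R_1&\leq\alpha_1c_1+\alpha_3I(X_1;Y|X_2,Q), & R_2&\leq\alpha_2c_2+\alpha_3I(X_2;Y|X_1,Q),\nonumber\\
R_1+R_2&\leq\alpha_1c_1+\alpha_2c_2+\alpha_3I(X_1,X_2;Y|Q), & R_1+R_2&\leq\alpha_3I(X_1,X_2;Y)\label{eq:conf}
\end{align}
for any $p(q)p(x_1|q)p(x_2|q)$.

Consider a code with an arbitrary schedule that uses mode $j$ for $n\alpha_j$ times. Let $\boldsymbol Y'$ be the destination's outputs in modes 1 and 2, and $\boldsymbol Y$ its outputs in mode 3. Let $(X_1,X_2,Y)$ be the inputs and the output at a uniformly chosen mode-3 time.

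\subsubsection{Sum rate}
Let $d$ be the largest capacity of a channel obtained from $p(y|x_1,x_2)$ by fixing one input. This is a sum rate in (\ref{eq:conf}). Let $V_j$ consist of the message and all the outputs of user $j$. The idle symbols give $I(W_1,W_2;\boldsymbol Y')\leq n(\alpha_1+\alpha_2)d$. Also, $\boldsymbol Y$ depends on all other variables only through the mode-3 inputs, and $I(V_2;\boldsymbol Y|V_1)\leq n\alpha_3d$. Therefore
\begin{align*}
I(W_1,W_2;Y^n)\leq I(W_1,W_2;\boldsymbol Y')+I(V_1,V_2;\boldsymbol Y)\leq nd+I(V_1;\boldsymbol Y).
\end{align*}
As in dependence balance arguments \cite{hw}, a use of mode $j\in\{1,2\}$ adds at most $c_j$ to the mutual information between what the two users know. So $I(V_1;V_2)\leq n(\alpha_1c_1+\alpha_2c_2)$. Let $Q$ consist of $V_2$ and the chosen time. Then $X_2$ is a function of $Q$, and
\begin{align*}
I(V_1;\boldsymbol Y)\leq I(V_1;V_2)+I(V_1;\boldsymbol Y|V_2)\leq n\left(\alpha_1c_1+\alpha_2c_2+\alpha_3I(X_1;Y|X_2,Q)\right).
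\end{align*}
We also have $I(V_1;\boldsymbol Y)\leq n\alpha_3I(X_1,X_2;Y)$. Thus $I(V_1;\boldsymbol Y)/n$ is at most each of the two sum-rate bounds in (\ref{eq:conf}), and at most the sum of the two individual bounds. It is therefore a sum rate in (\ref{eq:conf}). By Fano's inequality, $\Cs_\infty$ is at most twice the largest sum rate in ${\cal R}$.

\subsubsection{Independent noises}
Let $d_1$ and $d_2$ be the capacities of $p(y|x_1,0)$ and $p(y|0,x_2)$. Let $\boldsymbol T$ collect the outputs of both users, and let $Q$ now consist of $\boldsymbol T$ and the chosen time. By (F2), $X_1$ and $X_2$ are independent given $Q$. Independent noises imply that a use of mode $j\in\{1,2\}$ conveys at most $c_j+d_j$ bits to its two receivers together. Expanding in time order gives
\begin{align*}
nR_1-o(n)&\leq I(W_1;\boldsymbol T,\boldsymbol Y'|W_2)+I(W_1;\boldsymbol Y|\boldsymbol T,\boldsymbol Y',W_2)\\
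&\leq n\alpha_1(c_1+d_1)+n\alpha_3I(X_1;Y|X_2,Q).
\end{align*}
The same expansion applies to $R_2$ and to $R_1+R_2$. In addition, $I(W_1,W_2;Y^n)\leq n(\alpha_1d_1+\alpha_2d_2+\alpha_3I(X_1,X_2;Y))$. Up to $o(1)$, the rates therefore satisfy (\ref{eq:conf}) with $\alpha_1d_1$ added to the bound on $R_1$, $\alpha_2d_2$ added to the bound on $R_2$, and both added to the sum-rate bounds.

Now apply (\ref{eq:conf}) with first and second slots of durations $\alpha_1/2$ and $\alpha_2/2$. The third slot occupies at least half of the block, and we time share within it through $Q$. We use the above distribution for a fraction $\alpha_3/2$ of the block, user 1 alone for $\alpha_1/2$, user 2 alone for $\alpha_2/2$, and idle inputs for the rest. The conditional mutual informations add, and $I(X_1,X_2;Y)$ is concave in the input distribution. So we obtain at least half of each of the four bounds. \hfill$\blacksquare$

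\subsection{Channel Construction}\label{sec:constr}

Fix $k\geq1$ and let $\ell$ be a large power of two. In the rest of this section and in the appendices, the constants in $O(\cdot)$ depend only on $k$. Put
\begin{align*}
N=\ell^4,\qquad \cX=\{0,1\}^{\ell^2},\qquad \cE=[N]\times\{0,1\}^\ell,\qquad K=\ell N|\cE|.
\end{align*}
We start from a variant of the usual random construction of extractors \cite{vadhan}.

\begin{lemma}\label{lem:ext}
There is a map $g:\cX\times[N]\to\cE$ of the form $g(x,\sigma)=(\sigma,g'(x,\sigma))$ with the following property. If ${\cal A}\subseteq\cX$ is nonempty, ${\cal B}\subseteq\cE$, $|{\cal B}|\leq|{\cal A}|$, and $(X,\sigma)$ is uniform on ${\cal A}\times[N]$, then $\Pr[g(X,\sigma)\in{\cal B}]\leq|{\cal B}|/|\cE|+1/\ell$.
\end{lemma}

Fix such a map. Let $f(x,\sigma)\in[N]$ be given by the first $\log N$ bits of $g'(x,\sigma)$. Consider $k$ \emph{seed tables} $S=(S_1,\ldots,S_k)$, each having $N$ entries in $[N]$, and a \emph{final table} $T$ with $N$ entries. An input $X\in\cX$ determines a chain of seeds and pointers:
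\begin{align}\label{eq:chain}
j_0=1,\qquad \sigma_t=S_t[j_{t-1}],\qquad j_t=f(X,\sigma_t)\quad(1\leq t\leq k),\qquad J=j_k.
\end{align}
We use two laws for the tables $\Sigma=(S,T)$.
\begin{itemize}
\item Under the \emph{plain law}, $\Sigma$ is uniform and independent of $X$.
\item Under the \emph{planted law}, $T$ has entries in $\cE$. We draw $\Sigma$ from the plain law and then overwrite $T[J]$ with $G=g(X,\sigma^*)$, where $\sigma^*$ is a fresh uniform element of $[N]$.
\end{itemize}

\subsubsection{The channel for Theorem \ref{th:sum}}
Let $b=\lceil\sqrt\ell\,\rceil$. User 1 sends $(X,P,U_1)\in\cX\times\{0,1\}^b\times\cX$, and user 2 sends $(F,U_2)\in\{0,1\}^b\times\cX$. The destination receives $(\phi,E)$. Here $\phi$ is the first $\ell$ bits of $X$, while $E$ equals $U_1$ if $U_1=U_2$ and is an erasure otherwise. In mode 1, user 2 receives $(P,\Sigma)$, where $\Sigma$ has the planted law. In mode 2, user 1 receives $F$. The destination's output is deterministic, so the channel has independent noises.

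\subsubsection{The channel for Theorem \ref{th:relay}}
User 1 sends $(X,P)\in\cX\times\{0,1\}^\ell$, and user 2 sends $F\in\cX$. At each use, the channel draws $\Sigma$ from the plain law, with entries of $T$ in $\cX$. The destination receives $(Z,F)$, where $Z=X\oplus T[J]$. In mode 1, user 2 receives $(P,\Sigma)$. In mode 2, user 1 receives $F$. As in \cite{ary}, the relay has information about the destination's noise. Here it sees $N$ candidates for that noise.

\subsection{Coding Technique}

Both schemes begin in the same way. In the first slot, user 1 sends $\nu$ independent uniform symbols $X$, where $\nu$ is large. Then, for $t=1,\ldots,k$, user 2 sends the seeds $\sigma_t$ of all $\nu$ symbols through $F$ in a mode-2 slot, and user 1 returns the pointers $j_t$ through $P$ in a mode-1 slot. After these $2k+1$ slots, user 2 knows $T[J]$ for every symbol. The exchanges take $O(\nu\log\ell/\sqrt\ell)$ channel uses.

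On the channel for Theorem \ref{th:relay}, user 2 sends the $\nu$ entries $T[J]$ in one more slot, and the destination recovers every $X$. Hence, as $\ell\to\infty$,
\begin{align}\label{eq:achr}
\Cr_{2k+2}\geq\left(\tfrac12-o(1)\right)\ell^2.
\end{align}

On the channel for Theorem \ref{th:sum}, user 2 uses one more mode-2 slot to send the first component $\sigma^*$ of each $T[J]$. Now both users know each $G$. In a final mode-3 slot of length $O(\nu/\ell)$, they send these values with $U_1=U_2$. We evaluate the rate with the following lemma, which is also needed in the converse.

\begin{lemma}\label{lem:ent}
Let $X\in\cX$, $\sigma\in[N]$ and $V$ be arbitrary discrete random variables, and let $\Delta=\log N-H(\sigma|X,V)$. Let $\xi$ be a function of $(X,V)$ that takes at most $K$ values given each value of $V$. Then
\begin{align*}
H(g(X,\sigma)|V)\geq H(\xi|V)-O\left((1+\Delta)\ell/\log\ell\right).
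\end{align*}
\end{lemma}

Take $V=\phi$ and $\sigma=\sigma^*$, so that $\Delta=0$, and let $\xi$ be the next $\ell$ bits of $X$. Then $I(X;\phi,G)=\ell+H(G|\phi)-\log N\geq(2-o(1))\ell$. By (F1),
\begin{align}\label{eq:achs}
\Cr_{2k+3}\geq(2-o(1))\ell.
\end{align}

\subsection{Converse Analysis}\label{sec:conv}

We analyze each mode-1 use of the channel as a protocol between Alice, who holds $X$, and Bob, who holds $\Sigma$. The distribution of $X$ is arbitrary. They exchange messages
\begin{align*}
A_0,B_1,A_1,B_2,\ldots,A_{k-1},B_k,
\end{align*}
some of which may be empty. Alice draws $A_t$ from a distribution that depends only on $X$ and the earlier messages. Bob draws $B_t$ from one that depends only on $\Sigma$ and the earlier messages. Let $\Pi_t$ be the transcript through $B_t$, with $\Pi_0$ empty. Write $\Pi_t^+=(\Pi_t,A_t)$ and $\Pi=\Pi_k$.

The parties may hold further private variables under two conditions. First, $\Sigma$ is independent of these variables and $A_0$ given $X$. Second, given $A_0$, Bob's further variables are independent of all of Alice's. Summing the further variables out of the factored probability of the transcript then gives a protocol of the above form. It also shows that Alice's variables are independent of $\Sigma$ given $X$ and any initial part of the transcript.

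Let $\mu_t$ be the distribution of $X$ given $\Pi_t^+$ under the plain law. As a function of the transcript, it is determined by the distribution of $X$ and Alice's rules alone. Under either law, define $\tau$ as the first $t\in\{0,\ldots,k-1\}$ with $\mu_t(X)>1/K$, and put $\tau=k$ if there is none. We call $X$ \emph{exposed} if $\tau<k$. The \emph{stopped transcript} $\bar\Pi$ is $(\tau,\Pi_\tau^+)$ if $X$ is exposed, and $(k,\Pi)$ otherwise. An exposed $X$ belongs to a list of at most $K$ values determined by $\bar\Pi$.

The next lemma says that, unless $X$ is exposed, Bob cannot predict $J$ when he sends his last message.

\begin{lemma}\label{lem:plain}
Under the plain law, suppose that $I(\Sigma;\Pi)\leq D$, and put $\eta=2/\ell+\sqrt{D/N}$.
\begin{itemize}
\item[(a)] For every function $\psi$ with values in $[0,1]$,
\begin{align*}
\E\left[\ind\{\tau=k\}\psi(\Pi,\Sigma,J)\right]\leq\E\Big[\frac1N\sum_{j}\psi(\Pi,\Sigma,j)\Big]+k\eta.
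\end{align*}
\item[(b)] Let $T$ have entries in $\cE$, and let $\sigma\in[N]$ be uniform and independent of everything else. Let $r$ be the function $|\cE|\Pr(T[j]=e\,|\,\Pi,S)$ evaluated at $j=J$ and $e=g(X,\sigma)$. Then $\E[\ind\{\tau=k\}(1-r)^+]\leq(k+1)\eta$.
\end{itemize}
\end{lemma}

Under the planted law, the parties' variables are dependent. Nevertheless, Alice learns little about the planted seed before $X$ is exposed.

\begin{lemma}\label{lem:planted}
Under the planted law, if $I(\Sigma;\Pi)\leq D$, then $\log N-H(\sigma^*|X,\bar\Pi)=O(1+D/\ell)$.
\end{lemma}

Neither lemma limits how much Alice says about $X$. This allows us to treat codes whose symbols are strongly correlated. Appendix \ref{app:lem} proves the four lemmas. Appendices \ref{app:sum} and \ref{app:relay} use them to show, for the two channels respectively, that
\begin{align}\label{eq:convs}
\Cs_{2k+2}\leq\ell+O(\ell/\log\ell)\qquad\text{and}\qquad\Cr_{2k+1}=O(\ell).
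\end{align}
Together with (\ref{eq:achs}) and (\ref{eq:achr}), these bounds prove Theorems \ref{th:sum} and \ref{th:relay} once $\ell$ is large enough.

\section{A Binary Channel}\label{sec:bin}

The channels above grow with the number of slots. We now give a single small channel for which no finite number is enough.

\subsection{Binary Channel Model}

User 1 sends a pair of bits $X=(X[0],X[1])$ and a further bit $P$. User 2 sends $F\in\{0,1\}^2$. At each use, the channel draws independent fair bits $\sigma$, $T[0]$ and $T[1]$, and forms
\begin{align*}
J=X[\sigma],\qquad X'=X[1-\sigma],\qquad Z=X'\oplus T[J].
\end{align*}
The destination receives $(\sigma,Z,F)$. In mode 1, user 2 receives $(P,\sigma,T)$. In mode 2, user 1 receives $F$.

\begin{theorem}\label{th:bin}
For this channel, $\Cr_\infty=1$, $\Cr_L<1$ for every finite $L$, and $1-\Cr_L=\Theta(1/(L\log L))$ as $L\to\infty$.
\end{theorem}

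\subsection{Coding Scheme for the Binary Channel}

Let $m=\lfloor L/2\rfloor$, and alternate $m$ mode-1 slots with $m$ mode-2 slots. The $t$-th mode-1 slot, which we call block $t$, has length $b_t=(m+1-t)\nu$, where $\nu$ is large and even. Put $B=\sum_tb_t=\nu m(m+1)/2$. The data of user 1 are all the pairs $X$ in the $m$ blocks and the bits $P$ of block 1. These are $2B+b_1$ independent fair bits.

After block $t$, user 2 sends the $b_t$ bits $\sigma\oplus P$ of that block. From them, user 1 learns $\sigma$ and the destination learns $P$. User 1 now knows the pointers $J$ of block $t$, which are independent fair bits. If $t<m$, it describes them by a rate-distortion code, using the $b_{t+1}$ bits $P$ of block $t+1$. As $\nu\to\infty$, the reconstructions $\hat J$ have average Hamming distortion at most $p_t+o(1)$, where $p_t\leq1/2$ and
\begin{align*}
h(p_t)=1-b_{t+1}/b_t=1/(m+1-t).
\end{align*}
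After block $t+1$, user 2 also sends the bits $T[\hat J]$ of block $t$. It sends at most $2B$ bits in all, so the procedure takes at most $2B$ channel uses.

For a block $t<m$, the destination knows $\hat J$ and $Z\oplus T[\hat J]$, which equals $X'$ wherever $\hat J=J$. Up to $o(\nu)$, its uncertainty is at most $b_th(p_t)=b_t-b_{t+1}$ about the pointers, and then at most $b_tp_t$ about the bits $X'$. Its uncertainty about block $m$ is at most $2b_m$. The mutual information is therefore at least
\begin{align*}
2B-b_m-\sum_{t<m}b_tp_t-o(\nu).
\end{align*}
Put $j=m+1-t$. The inequalities $2p\leq h(p)$ and $p\log(1/p)\leq h(p)$ give $p_t\leq1/(j\log2j)$. Hence $\sum_tb_tp_t\leq\nu\sum_{j\leq m}1/\log2j=O(\nu m/\log m)$. By (F1), $\Cr_L\geq1-O(1/(L\log L))$.

\subsection{Converse for the Binary Channel}

Consider a code with $n_1$ uses of mode 1. Symbols without a time index denote sequences over these uses. Let $M$ be the sequence of inputs of user 2, and let $\Pi=(P,M)$. The outputs $(\sigma_i,Z_i)$ at the other times are independent of all these variables and of $W$, so we discard them. Define $\delta$ by $I(W;\sigma,Z,M)=n(1-\delta)$. By Fano's inequality, the rate is at most $1-\delta+o(1)$.

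Each pair $(\sigma_i,Z_i)$ is uniform given $W$ and the past, so $(\sigma,Z)$ is independent of $W$. Also, $(\sigma,T)$ is independent of $W$, $M$ is a function of $(P,\sigma,T)$, and $(X,P)$ is a function of $(W,M)$. In particular, $I(W;\Pi,\sigma)\leq I(W;P|\sigma,T)\leq n_1$. We obtain
\begin{align*}
n(1-\delta)&=I(W;M|\sigma,Z)\leq2(n-n_1)-H(M|W,\sigma,Z),\\
n(1-\delta)&\leq I(W;P,Z|\sigma,T)\leq n_1+H(Z|P,\sigma,T),\\
n(1-\delta)&\leq I(W;\Pi,\sigma)+I(W;Z|\Pi,\sigma)\leq2n_1-H(Z|W,\Pi,\sigma).
\end{align*}
Adding the first and the last shows that $\delta\geq0$, so $\Cr_\infty=1$. Both $2n_1$ and $2(n-n_1)$ lie between $n(1-\delta)$ and $n(1+\delta)$, and hence
\begin{align}\label{eq:tight}
H(M|W,\sigma,Z)\leq2\delta n,\qquad H(Z|P,\sigma,T)\geq n_1-2\delta n,\qquad H(Z|W,\Pi,\sigma)\leq2\delta n.
\end{align}
Assume that $\delta\leq1/12$, since otherwise there is nothing to prove.

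\subsubsection{User 2 must learn the pointers}
Let $u_{i,j}\in[0,1]$ be the entropy of $T_i[j]$ given the realized values of $(\Pi,\sigma,T_{<i})$. By (F2), it is unchanged if we also condition on $W$. Given $(W,\Pi,\sigma)$, the sequence $Z$ is equivalent to the sequence $(T_i[J_i])_i$. So (\ref{eq:tight}) gives $\sum_i\E u_{i,J_i}\leq2\delta n$, and
\begin{align*}
\sum_i\E[u_{i,0}+u_{i,1}]\geq H(T|W,\Pi,\sigma)\geq H(T|W,\sigma,Z)-H(M|W,\sigma,Z)\geq n_1-2\delta n.
\end{align*}
Let $\hat J_i$ minimize $u_{i,j}$ over $j$. It is a function of $(P,\sigma,T)$, and $\ind\{\hat J_i\neq J_i\}\leq1-u_{i,1-J_i}+u_{i,J_i}$. Thus the expected number of errors is at most $6\delta n$. By Fano's inequality, concavity and (\ref{eq:tight}),
\begin{align}\label{eq:ptr}
H(J|P,\sigma,T)\leq nh(6\delta),\qquad H(X'|J,P,\sigma,T)\geq n_1-2\delta n-nh(6\delta).
\end{align}

\subsubsection{The pointers cannot be sent in advance}
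Suppose that there are at most $L$ slots. Take the longest mode-1 slot, whose length is at least $n_1/L$. Let ${\cal I}$ be the set of mode-1 times in or after it, and let $P^*$ be the bits $P_i$ sent up to its end. For $i\in{\cal I}$, let $V_i$ consist of $X_{<i}$, $\sigma_{\neq i}$, $T$, and the bits $P$ sent up to the end of the slot containing $i$. User 1 hears nothing during that slot, so $\sigma_i$ is independent of $(X_i,V_i)$. Therefore
\begin{align*}
H(J_i|V_i,\sigma_i)=\tfrac12H(X_i[0]\,|V_i)+\tfrac12H(X_i[1]\,|V_i)=H(X_i'|V_i,\sigma_i).
\end{align*}
It follows from (\ref{eq:ptr}) that
\begin{align*}
H(J_{\cal I}|P^*,\sigma,T)\geq\sum_{i\in{\cal I}}H(J_i|V_i,\sigma_i)\geq\sum_{i\in{\cal I}}H(X'_i|X'_{<i},J,P,\sigma,T)\geq|{\cal I}|-2\delta n-nh(6\delta).
\end{align*}
On the other hand, at most $|{\cal I}|-n_1/L$ bits of $P$ lie outside $P^*$. By (\ref{eq:ptr}), the left side is thus at most $|{\cal I}|-n_1/L+nh(6\delta)$. Since $n_1\geq n(1-\delta)/2$,
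\begin{align*}
\frac{1-\delta}{2L}\leq2\delta+2h(6\delta).
\end{align*}
This forces $\delta\geq c/(L\log L)$ for all $L\geq2$ and an absolute constant $c>0$, which proves Theorem \ref{th:bin}. \hfill$\blacksquare$

\section{Conclusion}\label{sec:conc}

For discrete memoryless half-duplex channels with idle symbols and fixed schedules, capacity depends on how often the users exchange roles. For every $L\geq3$, an additional slot helps on some channel, and a single channel may need arbitrarily many slots. At the same time, three-slot partial decode-forward always retains half of the sum capacity, and no scheme with a bounded number of slots can guarantee more. Whether the Gaussian channel with independent noises needs an unbounded number of slots is not settled here.

\appendices

\section{Proofs of the Lemmas}\label{app:lem}

\subsection{Proof of Lemma \ref{lem:ext}}

Choose the values of $g'$ independently and uniformly. For a given pair $({\cal A},{\cal B})$ with $|{\cal A}|=a$, Hoeffding's inequality bounds the failure probability by $\exp(-2aN/\ell^2)=\exp(-2a\ell^2)$. There are at most $2^{a\ell^2}(|\cE|+1)^a\leq4^{a\ell^2}$ such pairs, and $\sum_{a\geq1}(4/e^2)^{a\ell^2}<1$ for large $\ell$. \hfill$\blacksquare$

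A distribution with no mass above $1/|\cE|$ is a mixture of uniform distributions on sets of size $|\cE|$. So, when $\sigma$ is uniform and independent of $X$, Lemma \ref{lem:ext} gives
\begin{align}\label{eq:ext}
\max_x\Pr[X=x]\leq1/|\cE|\quad\Longrightarrow\quad g(X,\sigma)\text{ is within distance }1/\ell\text{ of uniform on }\cE.
\end{align}

\subsection{Proof of Lemma \ref{lem:ent}}

The bound is affine in $\Delta$, so we may take $V$ constant. Define the level of $x$ as the smaller of $\lfloor-\log\Pr[X=x]\rfloor$ and $2\ell^2$. Conditioning on the level lowers $H(\xi)$ by $O(\log\ell)$, does not increase $H(g(X,\sigma))$, and preserves the average value of $\Delta$. The last level has probability at most $2^{-\ell^2}$, so it contributes at most $2^{-\ell^2}\log K\leq1$ to the conditional entropy of $\xi$. It remains to treat the case in which $X$ is supported on a set ${\cal A}$ and has no mass above $2/|{\cal A}|$.

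Put $u=\min\{|{\cal A}|,|\cE|/\ell\}$. Then $H(\xi)\leq\min\{\log|{\cal A}|,\log K\}\leq\log u+O(\log\ell)$. Let ${\cal B}$ be the set of values that $g(X,\sigma)$ takes with probability above $1/u$, so $|{\cal B}|\leq u$. If $\sigma$ were uniform and independent of $X$, Lemma \ref{lem:ext} would give ${\cal B}$ probability at most $4/\ell$. The true law of $(X,\sigma)$ has divergence $\Delta$ from that law. By data processing, the true probability $\beta$ of ${\cal B}$ satisfies $\beta\leq(\Delta+1)/\log(\ell/4)$. The result follows from $H(g(X,\sigma))\geq(1-\beta)\log u$ and $\log u\leq2\ell$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:plain}}

Write $S_{k+1}=T$. For $0\leq t\leq k$, let $\delta_{t,j}$ be the distance from uniform of the law of $S_{t+1}[j]$ given $(\Pi_t,S_{\leq t})$. All table entries are independent and uniform, so $\sum_jI(S_{t+1}[j];\Pi_t,S_{\leq t})\leq D$. By Pinsker's and Jensen's inequalities, $\E[N^{-1}\sum_j\delta_{t,j}]\leq\sqrt{D/N}$.

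We prove by induction that, for $1\leq t\leq k$ and every $\psi$ with values in $[0,1]$,
\begin{align}\label{eq:ind}
\E[\ind\{\tau\geq t\}\psi(\Pi_t,\Sigma,j_t)]\leq\E\Big[\frac1N\sum_j\psi(\Pi_t,\Sigma,j)\Big]+t\eta.
\end{align}
The case $t=k$ is part (a). Taking $\psi=\delta_{t,j}$ in (\ref{eq:ind}) gives
\begin{align}\label{eq:del}
\E[\ind\{\tau\geq t\}\delta_{t,j_t}]\leq t\eta+\sqrt{D/N}.
\end{align}
This also holds for $t=0$, because $\delta_{0,j}=0$. It therefore suffices to deduce (\ref{eq:ind}) for $t+1$ from (\ref{eq:del}) for $t$.

Since $B_{t+1}$ is drawn using only $(\Pi_t^+,\Sigma)$, we can average it out and assume that $\psi$ does not depend on it. Condition on $(\Pi_t^+,S_{\leq t})$. By (F2), $X$ and $\Sigma$ are now independent, $X$ has law $\mu_t$, and $S_{t+1}[j]$ is at distance $\delta_{t,j}$ from uniform. The event $\{\tau\geq t+1,\ j_t=j\}$ is determined by $X$. Let $m_j$ be its probability, and let $\nu_j$ be the law of $X$ given this event.

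The indices with $m_j<1/(\ell N)$ have total probability at most $1/\ell$. For every other index, $\nu_j$ has no mass above $\ell N/K=1/|\cE|$, because $\mu_t(X)\leq1/K$ on the event. Let $\gamma_j(\sigma)$ be the distance from uniform of $f(X,\sigma)$ when $X\sim\nu_j$. By (\ref{eq:ext}), the average of $\gamma_j$ over $[N]$ is at most $1/\ell$. Hence $\E\gamma_j(S_{t+1}[j])\leq1/\ell+\delta_{t,j}$. On the event, $j_{t+1}=f(X,S_{t+1}[j])$. Thus, under our conditioning,
\begin{align*}
\E[\ind\{\tau\geq t+1\}\psi(\Pi_t^+,\Sigma,j_{t+1})]\leq\E\Big[\frac1N\sum_j\psi(\Pi_t^+,\Sigma,j)\Big]+\frac2\ell+\sum_jm_j\delta_{t,j}.
\end{align*}
Averaging and applying (\ref{eq:del}) completes the induction.

For part (b), condition on $(\Pi,S)$, so that $X$ has law $\mu_{k-1}$. Define $m_j$ and $\nu_j$ from the event $\{\tau=k,\ J=j\}$. The function $e\mapsto(1-|\cE|\Pr(T[j]=e\,|\,\Pi,S))^+$ takes values in $[0,1]$, and its average over $\cE$ is $\delta_{k,j}$. Splitting the indices as before and using (\ref{eq:ext}) bounds the conditional expectation by $2/\ell+\sum_jm_j\delta_{k,j}$. Now apply (\ref{eq:del}) with $t=k$. \hfill$\blacksquare$

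\subsection{Proof of Lemma \ref{lem:planted}}

The information bound is given under the planted law, while Lemma \ref{lem:plain} needs one under the plain law. We first truncate Bob's messages, a standard step in message compression \cite{jrs}. Let $q_t(\cdot|\pi)$ be the planted law of $B_t$ given $\Pi_{t-1}^+=\pi$, defined arbitrarily if $\pi$ is impossible. If the message that Bob draws has probability greater than $2^{\ell^2}q_t(B_t|\pi)$ under his rule, he sends a special symbol $\bot$ instead, and all later messages are empty.

In the original protocol under the planted law, the logarithm of the ratio of Bob's probability to $q_t$ has mean $I(\Sigma;B_t|\Pi_{t-1}^+)$. Its negative part has mean at most $1$. By Markov's inequality, $\bot$ occurs with probability at most $(D+k)/\ell^2$. When it does not occur, $(X,\bar\Pi,\sigma^*)$ is unchanged, since the distributions $\mu_t$ do not depend on Bob's rules.

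Run the modified protocol under the plain law. Comparing Bob's rule with the equal mixture of $q_t$ and the point mass at $\bot$ gives $I(\Sigma;B_t|\Pi_{t-1}^+)\leq\ell^2+1$. Also, $I(\Sigma;A_t|\Pi_t)=0$. So Lemma \ref{lem:plain} applies with $\eta=O(1/\ell)$. Define $r_t$ as $r$ in part (b), with $\Pi_t$ in place of $\Pi$. Then $r_0=1$. For $t\geq1$, apply part (b) to the protocol in which all messages after $B_t$ are empty. In that protocol, $X$ is unexposed exactly when $\tau\geq t$ in the present one. Hence
\begin{align}\label{eq:rt}
\E[\ind\{\tau\geq t\}(1-r_t)^+]=O(1/\ell).
\end{align}

The density of the planted law with respect to the plain law is $2^\ell$ if $T[J]=g(X,\sigma)$ for some $\sigma$, and zero otherwise. Under the plain law, $T$ is independent of $(X,A_t)$ given $(\Pi_t,S)$. So the planted probability of a value $(x,s,\bar\pi,\sigma)$ of $(X,S,\bar\Pi,\sigma^*)$ with $\tau=t$ is
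\begin{align*}
2^\ell\,{\Pr}_{\rm plain}\big[x,s,\bar\pi,\ T[J]=g(x,\sigma)\big]={\Pr}_{\rm plain}[x,s,\bar\pi]\,\frac{r_t}{N}.
\end{align*}
Its distance from the law ${\Pr}_{\rm plain}[x,s,\bar\pi]/N$ is therefore $\E(1-r_\tau)^+$, which is $O(1/\ell)$ by (\ref{eq:rt}).

Return to the original protocol. By the triangle inequality, $\sigma^*$ can be coupled with a uniform variable independent of $(X,\bar\Pi)$ so that the two differ with probability $\beta=O(1/\ell+D/\ell^2)$. Fano's inequality gives $\log N-H(\sigma^*|X,\bar\Pi)\leq1+\beta\log N=O(1+D/\ell)$. \hfill$\blacksquare$

\section{Converse for Theorem \ref{th:sum}}\label{app:sum}

Consider a code with at most $2k+2$ slots and $n_1$ uses of mode 1. The index $i$ ranges over these uses, and $P,\Sigma,\phi,G$ denote the corresponding sequences. Let $M$ consist of the symbols $F$ received by user 1, except those in the last slot of the code, which affect nothing. Every input of user 1 is a function of $(W_1,M)$. By Fano's inequality,
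\begin{align}\label{eq:fano}
n(R_1+R_2)-o(n)\leq H(Y^n)\leq(n-n_1)\ell+H(E^n,\phi).
\end{align}

\subsection{Reduction to Protocols}

Let $\Lambda_i$ be the \emph{path} at time $i$. It consists of the seeds and pointers in (\ref{eq:chain}) and the planted value $G_i$. The planted law can be generated in two steps. User 1 draws uniform seeds and computes $\Lambda_i$ from $X_i$. User 2 is told $\Lambda_i$ and fills the remaining table entries with private random bits. Thus $\Theta=(P,M,\Lambda)$ is a transcript as in (F2), and
\begin{align}\label{eq:theta}
I(W_1;W_2,\Sigma|\Theta)=0,\qquad H(\Theta)\leq n_1\ell+O(n\sqrt\ell).
\end{align}

For each $i$, we form a protocol for $(X_i,\Sigma_i)$ under the planted law, generating all the other tables in two steps. Alice holds $W_1$ and the randomness for the other paths. Bob holds $\Sigma_i$ and the bits that fill the other tables. The public variables are $W_2$, $P$, $M$ and $\Lambda_{\neq i}$, in time order. Bob's messages are the slots after time $i$ that contribute to $M$. The message $A_0$ contains $W_2$ and everything public before the first of these slots, or everything public if there is no such slot. Alice's other messages contain the public variables between these slots.

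Bob has at most $k$ messages. Indeed, $k+1$ such slots, the $k$ or more slots separating them, the slot of $i$ and the last slot would make at least $2k+3$ slots. We pad with empty messages if necessary. The conditions of Section \ref{sec:conv} hold by (F2) and because $A_0$ is generated without using $\Sigma_i$. The transcript $\Pi^{(i)}$ is a function of $(W_2,\Theta)$, and it contains $M$ and $\Lambda_{<i}$.

Let $\lambda$ be the logarithm of the alphabet size of $\Sigma_i$. Given the messages and the past, $\Sigma_i$ is uniform on a fraction $2^{-\ell}$ of its alphabet. So $H(\Sigma|W_1,W_2)=n_1(\lambda-\ell)$, and
\begin{align*}
\sum_iI(\Sigma_i;\Pi^{(i)})\leq n_1\lambda-H(\Sigma|W_2,\Theta)\leq n_1\ell+H(\Theta)=O(n\ell).
\end{align*}
Let $\bar\Pi_i$ be the stopped transcript of protocol $i$. The pair $(W_1,\bar\Pi_i)$ determines $X_i$, and $W_1$ is independent of $\sigma_i^*$ given $(X_i,\bar\Pi_i)$. Hence Lemma \ref{lem:planted} gives
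\begin{align}\label{eq:Delta}
\sum_i\Delta_i=O(n),\qquad\text{where }\Delta_i=\log N-H(\sigma_i^*|W_1,\bar\Pi_i).
\end{align}

Let $e_i$ indicate that $X_i$ is exposed in protocol $i$. Let $\hat X_i=X_i$ if $e_i=1$, and let $\hat X_i$ be a blank otherwise. Put $\Omega=(E^n,\hat X)$. Let $\Gamma$ consist of the indicators $e_i$ and the erasure pattern of $E^n$. Then $H(\Gamma)\leq2n$, and $\Omega$ is a function of $(W_1,M,\Gamma)$.

\subsection{Replacing the Direct Outputs by the Planted Values}

We use the telescoping sum that is applied to relay channels in \cite{egn}. With $V_i=(\Omega,G_{<i},\phi_{>i})$,
\begin{align}\label{eq:tel}
H(\Omega,\phi)-H(\Omega,G)=\sum_i\left[H(\phi_i|V_i)-H(G_i|V_i)\right].
\end{align}
The variable $V_i$ determines $e_i$. If $e_i=1$, it also determines $\phi_i$, so this case makes a nonpositive contribution. Given $e_i=0$, we apply Lemma \ref{lem:ent} with $V=V_i$ and $\xi=\phi_i$.

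To bound the deficiency in that lemma, put $\Xi_i=(W_1,M,\sigma^*_{<i})$. The pair $(X_i,V_i)$ is a function of $(\Xi_i,\Gamma)$. The pair $(W_1,\bar\Pi_i)$ determines $e_i$, and it determines $\Xi_i$ when $e_i=0$. Consequently,
\begin{align*}
\Pr[e_i=0]\big(\log N-H(\sigma_i^*|X_i,V_i,e_i=0)\big)\leq\Delta_i+I(\sigma_i^*;\Gamma|\Xi_i,e_i)\leq\Delta_i+I(\sigma_i^*;\Gamma|\Xi_i).
\end{align*}
The last step holds because $\Gamma$ determines $e_i$. By the chain rule, the final mutual informations sum to at most $H(\Gamma)\leq2n$. Lemma \ref{lem:ent}, (\ref{eq:Delta}) and (\ref{eq:tel}) now give
\begin{align}\label{eq:swap}
H(E^n,\phi)\leq H(\Omega,G)+O(n\ell/\log\ell)\leq H(\Theta)+H(\Omega|\Theta)+O(n\ell/\log\ell).
\end{align}

\subsection{The Cost of the Exposed Inputs}

Since $\Omega$ is a function of $(W_1,\Theta,\Gamma)$, (\ref{eq:theta}) implies $I(\Omega;W_2,\Sigma|\Theta)\leq H(\Gamma)$. Also, $E^n$ is determined by $\Gamma$ and the inputs of user 2, which are functions of $(W_2,P,\Sigma)$. Therefore
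\begin{align*}
H(\Omega|\Theta)\leq2H(\Gamma)+\sum_iH(\hat X_i|W_2,\Theta,e_i).
\end{align*}
The pair $(W_2,\Theta)$ determines $G_i$. Together with the stopping time, it also determines $\bar\Pi_i$. So the $i$-th term is at most
\begin{align*}
\log k+\Pr[e_i=1]\,H(X_i|\bar\Pi_i,G_i,e_i=1).
\end{align*}
Condition on $e_i=1$. Then $X_i$ takes at most $K$ values given $\bar\Pi_i$, so Lemma \ref{lem:ent} applies with $V=\bar\Pi_i$ and $\xi=X_i$. Its deficiency $\Delta_i'$ satisfies $\Pr[e_i=1]\Delta_i'\leq\Delta_i$. Under this conditioning,
\begin{align*}
H(X_i|\bar\Pi_i,G_i)\leq H(X_i|\bar\Pi_i)+\log N-H(G_i|\bar\Pi_i)=O\left((1+\Delta_i')\ell/\log\ell\right).
\end{align*}
By (\ref{eq:Delta}), $H(\Omega|\Theta)=O(n\ell/\log\ell)$. Combining this with (\ref{eq:fano}), (\ref{eq:theta}) and (\ref{eq:swap}) proves the first bound in (\ref{eq:convs}). \hfill$\blacksquare$

\section{Converse for Theorem \ref{th:relay}}\label{app:relay}

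Consider a code with at most $2k+1$ slots and $n_1$ uses of mode 1. The index $i$ ranges over these uses, and $Z$, $P$ and $\Sigma=(S,T)$ denote the corresponding sequences. At the other times, the first component of the destination's output is independent noise, and we discard it. Let $M$ be the sequence of inputs of user 2. A \emph{turn} is a maximal run of times in modes 2 and 3. Let $\Pi$ consist of $M$ and the symbols $P_i$ sent before the last turn. Every $X_i$ is a function of $(W,\Pi)$, and by (F2), $W$ and $\Sigma$ are independent given $\Pi$.

At most $k$ turns follow any time $i$, because $k+1$ turns would require at least $2k+2$ slots. Hence $\Pi$ is the transcript of a protocol for $(X_i,\Sigma_i)$ under the plain law. Bob's messages are these turns, Alice's are the symbols $P$ between them, and $A_0$ is the preceding part of $\Pi$. The further private variables are $W$ and $\Sigma_{\neq i}$. The tables are independent, so
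\begin{align}\label{eq:info}
\sum_iI(\Sigma_i;\Pi)\leq I(\Sigma;\Pi)\leq I(\Sigma;\Pi|W)\leq H(M)\leq n\ell^2.
\end{align}
By the Cauchy--Schwarz inequality, the parameters $\eta_i$ in Lemma \ref{lem:plain} satisfy $\sum_i\eta_i\leq3n/\ell$.

Call the entry $T_i[j]$ \emph{heavy} if $\Pr(J_i=j|\Pi,S)>1/\ell^2$, and \emph{light} otherwise. Table $T_i$ has at most $\ell^2$ heavy entries, and their positions depend only on $(\Pi,S_i)$. Lemma \ref{lem:plain}(a) gives
\begin{align}\label{eq:heavy}
\sum_i\Pr\big[T_i[J_i]\text{ is heavy and }X_i\text{ is not exposed}\big]\leq\sum_i\left(\ell^2/N+k\eta_i\right)=O(n/\ell).
\end{align}
Let $\Omega$ consist of $\Pi$, $S$ and the values of all heavy entries. Then $I(W;\Omega)\leq I(W;\Pi|\Sigma)\leq H(P)\leq n\ell$, so
\begin{align}\label{eq:R1}
nR_1-o(n)\leq I(W;Z,M)\leq n\ell+H(Z|\Omega)-H(Z|W,\Omega).
\end{align}
Let $\kappa$ be the expected number of times $i$ at which the selected entry $T_i[J_i]$ is light.

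To bound $H(Z_i|\Omega)$, distinguish three cases: the selected entry is light, it is heavy and $X_i$ is exposed, or it is heavy and $X_i$ is not exposed. In the second case, $X_i$ lies in a list of at most $kK$ values determined by $\Pi$, and $Z_i$ is a function of $(X_i,\Omega)$. In the other two cases, we use the trivial bound $\ell^2$. With (\ref{eq:heavy}), this gives
\begin{align}\label{eq:up}
H(Z|\Omega)\leq n\log(3kK)+\ell^2\kappa+\ell^2\,O(n/\ell)=\ell^2\kappa+O(n\ell).
\end{align}

For the remaining term, condition on $(\Pi,S)$, so that $W$ and $T$ are independent. List the light entries of all tables in a fixed order. For each such entry $e$, let $d_e\geq0$ be $\ell^2$ minus its entropy given the heavy entries and the earlier light entries. Then $\sum_ed_e$ is at most $n_1N\ell^2$ minus the conditional entropy of $T$. Its average over $(\Pi,S)$ is therefore at most $I(T;\Pi|S)\leq n\ell^2$, by (\ref{eq:info}).

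Once $W$ is also given, $Z$ determines the selected light entries. By the chain rule, their joint entropy given the heavy entries is at least the sum of $\ell^2-d_e$ over those entries. Each light entry is selected with probability at most $1/\ell^2$. Averaging over $W$ and then over $(\Pi,S)$ gives
\begin{align}\label{eq:low}
H(Z|W,\Omega)\geq\ell^2\kappa-n.
\end{align}
Substituting (\ref{eq:up}) and (\ref{eq:low}) into (\ref{eq:R1}) yields $R_1=O(\ell)$, which is the second bound in (\ref{eq:convs}). \hfill$\blacksquare$

\end{document}
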